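\documentclass{elsarticle}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{float}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newproof{proof}{Proof}
\newcommand{\op}[1]{\mathsf{#1}}

\begin{document}

\begin{frontmatter}
\title{Exact Dynamic Algorithms for Interval Scheduling with Integer Weights on a Single Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study weighted interval scheduling on one machine under insertions and removals. For at most $n$ intervals with integer weights between $1$ and $W$, we maintain a schedule of exactly maximum weight in $O(W^3\log^5 n)$ amortised time per update. The algorithm is deterministic, tests membership in the schedule in $O(\log n)$ time, and allows intervals to overlap and nest arbitrarily. If the endpoints are integers of polynomial size and every removal is announced when the interval is inserted, the update time drops to $O(W^2\log^3 n)$. In that setting the exponent of $W$ is optimal among combinatorial algorithms, assuming the combinatorial 4-clique hypothesis. Assuming the OMv conjecture, every algorithm needs a polynomial dependence on $W$ or on $n$.
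\end{abstract}
\end{frontmatter}

\section{Introduction}

Suppose that a machine is rented out to clients. Each client asks for the machine from a fixed starting time to a fixed finishing time, and offers a payment. The machine serves one client at a time. Its owner wants to accept a conflict-free set of requests that pays as much as possible.

This is the \emph{weighted interval scheduling problem}: given weighted intervals on the line, find pairwise disjoint intervals of maximum total weight. Its applications are surveyed in~\cite{survey}. For a fixed input, dynamic programming solves it in $O(n\log n)$ time, and a greedy rule suffices when all weights are equal~\cite{kt}.

In the \emph{dynamic} problem, requests arrive and are cancelled, and an optimal schedule must be available after each change. One change can replace the whole schedule, so a fast algorithm has to represent the schedule implicitly. With equal weights, the greedy rule gives every interval a single successor, and earlier exact algorithms maintain the resulting forest. With weights, the greedy rule fails, and for large weights there is evidence that nothing is much faster than starting afresh~\cite{gp}. We ask whether the obstacle is the presence of weights or only their size. We show that it is their size.

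\subsection{Related work.}
Gavruskin, Khoussainov, Kokho and Liu~\cite{gkkl} studied the unweighted dynamic problem. They obtained $O(\log n)$ amortised time for \emph{monotonic} sets, in which no interval contains another. For general sets they obtained $O(d\log^2 n)$ amortised update time, where $d$ is the largest number of pairwise overlapping intervals. Gawrychowski and Pokorski~\cite{gp} removed the dependence on $d$, with amortised update time $\tilde O(n^{1/3})$. To our knowledge this is the best published bound. They also obtained polylogarithmic time when there are only insertions or only removals. For weighted intervals they ruled out $O(n^{1-\varepsilon})$ time per operation, conditionally on the hardness of minimum weight clique problems.

For arbitrary weights, $(1+\varepsilon)$-approximate schedules can be maintained in polylogarithmic time~\cite{hnw}, with a polynomial dependence on $1/\varepsilon$~\cite{cmr}. These results do not give fast exact algorithms, since exactness may require $\varepsilon$ of order $1/(nW)$.

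We borrow several ideas. Demetrescu and Italiano~\cite{di} maintain all-pairs shortest paths by bounding how many stored paths one deletion can destroy. Thorup~\cite{thorup} organised their method by grouping vertices according to age, in the manner of Bentley and Saxe~\cite{bs}. Our amortised analysis follows this plan. Indexing partial schedules by their weight is used in~\cite{cmr}, and our rule for joining partial schedules comes from the linearised tree of~\cite{gkkl}. The new ingredient is a family of partial schedules that is rich enough to be built by concatenation, and in which every interval occurs only $O(W^2\log^2 n)$ times.

\subsection{Our results.}
Throughout, weights are integers between $1$ and $W$, and at most $n$ intervals are present at a time. We give two deterministic algorithms and a conditional lower bound.

The first algorithm maintains the \emph{chain tree}, denoted by $\op{CT}$. In {\bf Theorem~\ref{thm:CT}}, our main result, we prove that it handles arbitrary insertions and removals in $O(W^3\log^5 n)$ amortised time. It reports the optimal weight in constant time, and decides in $O(\log n)$ time whether an interval belongs to the maintained optimal set. Thus exact weighted scheduling takes polylogarithmic time whenever $W$ is polylogarithmic. Already for $W=1$ this is an exponential improvement on the bound of~\cite{gp}. Proposition~\ref{prop:window} shows that the structure also finds the optimal weight within any time window.

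The second algorithm maintains the \emph{pivot tree}, denoted by $\op{PT}$. It requires integer endpoints, and it must be told at each insertion when the interval will be removed. For endpoints of size polynomial in $n$, {\bf Theorem~\ref{thm:PT}} gives $O(W^2\log^3 n)$ amortised update time.

{\bf Theorem~\ref{thm:lower}} gives lower bounds that hold even in this restricted setting. Update time $W^{2-\varepsilon}n^{o(1)}$ is impossible for combinatorial algorithms under the combinatorial 4-clique hypothesis. Update time $W^{1-\varepsilon}n^{o(1)}$ is impossible for all algorithms under the OMv conjecture. Under that conjecture, update time $n^{o(1)}$ is therefore possible when $W=n^{o(1)}$ and impossible when $W=n^{\delta}$ for a fixed $\delta>0$. For unannounced removals we do not close the gap between $W^2$ and $W^3$.

\smallskip
\noindent\emph{Organisation of the paper.} Section~\ref{sec:pre} fixes the problem and the auxiliary data structures. Sections~\ref{sec:CT} and~\ref{sec:PT} present the chain tree and the pivot tree. Section~\ref{sec:lower} proves the lower bounds.

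\section{Preliminaries}\label{sec:pre}

\noindent\emph{Intervals and chains.} An interval $i$ has a starting time $s(i)$, a finishing time $f(i)>s(i)$ and a weight $w(i)\in\{1,\dots,W\}$. Different intervals may share endpoints. Intervals $i$ and $j$ are \emph{compatible} if $f(i)<s(j)$ or $f(j)<s(i)$. An \emph{optimal set} is a set of pairwise compatible intervals of maximum total weight.

A \emph{chain} $c$ is a nonempty set of pairwise compatible intervals, listed from left to right. We write $s(c)$ for its first starting time, $f(c)$ for its last finishing time and $w(c)$ for its total weight. Its \emph{span} is $[s(c),f(c)]$. If $f(a)<s(b)$, then $ab$ denotes the chain $a\cup b$. We write $c^-$ for $c$ without its last interval; this set may be empty.

A set of chains is \emph{monotonic} if the span of no member contains the span of another. Its members are then ordered in the same way by starting time and by finishing time, without ties. Let $A$ and $B$ be monotonic sets. We call $a\in A$ and $b\in B$ \emph{adjacent} if $b$ is the first member of $B$ that starts after $f(a)$, and $a$ is the last member of $A$ that finishes before $s(b)$. This is the two-set form of the condition $\op{lc}(\op{rc}(i))=i$ in~\cite{gkkl}.

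\subsection{Data Structures}

\noindent\emph{Monotonic sets.} We keep each monotonic set in a balanced search tree.

\begin{lemma}\label{lem:adj}
Suppose that one chain is added to or deleted from $A$ or $B$, and that both sets remain monotonic. Then $O(1)$ adjacent pairs appear or disappear, and they can be found in logarithmic time.
\end{lemma}
\begin{proof}
Consider the sorted list of the finishing times of $A$ and the starting times of $B$, with starting times first in case of a tie. The adjacent pairs are the places where a finishing time is immediately followed by a starting time. So only the changed entry and its two neighbours are involved. We find the neighbours by searching $A$ and $B$.\qed
\end{proof}

\noindent\emph{Cover tree.} A cover tree stores red and blue points of the plane. A blue point $(p',q')$ \emph{covers} a red point $(p,q)$ if $p'\ge p$ and $q'\le q$. The \emph{first} of a set of red points is one with least $q$ and, subject to that, greatest $p$. The following is a simple variant of the structures in~\cite{ovl}.

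\begin{lemma}\label{lem:cover}
The first uncovered red point can be maintained in logarithmic time per insertion or deletion of a point.
\end{lemma}
\begin{proof}
Put the points at the leaves of a balanced tree, sorted by $p$, with red before blue in case of a tie. Each node records the least $q$ of a blue point in its subtree, and the first red point that is not covered within its subtree.

No blue point in the left subtree of a node covers a red point in the right subtree. A red point on the left is covered from the right exactly when its $q$ is at least the least blue $q$ on the right. If this happens to the red point recorded at the left child, it happens to every red point that was uncovered there. Hence the record of a node is computed from those of its children in constant time.\qed
\end{proof}

\noindent\emph{List labelling.} Consider a list of at most $2n$ items under insertions and deletions. One can deterministically maintain increasing labels from $\{1,\dots,n^{O(1)}\}$ on the items, with $O(\log n)$ amortised time and label changes per operation~\cite{labels}.

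\subsection{Problem Setup}

The set $I$ of intervals is initially empty, and the bounds $n$ and $W$ are given. Comparisons of endpoints and arithmetic on integers of logarithmic length take constant time. An algorithm maintains an optimal set $J\subseteq I$ under the following operations.
\begin{itemize}
\item \emph{Update operations}: $\op{insert}(i)$ and $\op{remove}(i)$.
\item \emph{Query operations}: $\op{value}$ returns the weight of $J$, and $\op{query}(i)$ decides whether $i\in J$. Queries do not change $J$.
\end{itemize}
Removals are \emph{announced} if each insertion comes with the index of the update that will remove the interval, or with $\infty$ if there is none. This is the semi-online model of Dobkin and Suri~\cite{ds}.

\section{Chain Tree Data Structure}\label{sec:CT}

We first assume that all endpoints lie in $\{1,\dots,U\}$, where $U\ge\max(n,W)$ is a power of two. We remove this assumption at the end of the section.

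\subsection{Definition of Chain Tree}

Take the complete binary tree with leaves $1,\dots,U$. For a node $v$, let $I_v$ be the set of intervals whose starting time is a leaf in the subtree of $v$. Only nodes with $I_v\ne\emptyset$ are kept in memory. Each interval belongs to $I_v$ for $\log U+1$ nodes $v$.

Put $K=W+1$ and $L=\lceil\log n\rceil$. The algorithm gives every interval a \emph{level} in $\{0,\dots,L\}$, with older intervals on higher levels. The level $\ell(c)$ of a chain is the least level of its intervals. The \emph{profile} of $c$ is $(s(c),f(c),w(c),\ell(c))$. A chain $c'$ \emph{dominates} a chain $c$ if $\ell(c')\ge\ell(c)$ and
\begin{equation}\label{eq:dom}
w(c')\ \ge\ w(c)+K\cdot[\,s(c')<s(c)\,]+K\cdot[\,f(c')>f(c)\,].
\end{equation}
Here $[\cdot]$ is $1$ if the condition holds and $0$ otherwise. Informally, $c'$ may stick out on either side of $c$, provided that it can pay for dropping one interval on that side.

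Domination is reflexive. It is transitive because $[p<r]\le[p<q]+[q<r]$. Two chains dominate each other exactly when their profiles are equal. A chain $c\subseteq I_v$ is \emph{maximal at $v$} if every chain in $I_v$ that dominates $c$ has the profile of $c$. We then call the profile maximal at $v$ as well. Every chain in $I_v$ is dominated by a maximal one.

To see why levels are needed, take the intervals $(t,t+r)$ for $t=1,\dots,r$ and the interval $(r,r+1)$, all of weight $1$. Without levels, the last interval dominates all the others. Inserting and removing it would destroy and create $r$ maximal chains again and again. With levels, a young interval does not displace old chains.

We now prove three properties of maximal chains. They hold for every assignment of levels. Let $M_v(j)$ be the greatest weight of a chain in $I_v$ of level at least $j$.

\begin{lemma}\label{lem:class}
A maximal chain at $v$ of level $j$ has weight in $(M_v(j)-2K,\,M_v(j)]$. Maximal chains at $v$ with equal levels, equal weights and distinct profiles form a monotonic set.
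\end{lemma}
\begin{proof}
A chain of level $j$ and weight at most $M_v(j)-2K$ is dominated by the heavier chain that defines $M_v(j)$. If two chains have equal levels, equal weights and nested spans, then the inner one dominates the outer one.\qed
\end{proof}

The second property limits the effect of a removal.

\begin{lemma}\label{lem:few}
For every interval $i$ and level $j$, the maximal chains at $v$ that have level $j$ and contain $i$ have at most $K^2$ different profiles.
\end{lemma}
\begin{proof}
Let $c=a\,i\,b$ and $c'=a'\,i\,b'$ be two such chains, where $a,b,a',b'$ may be empty. Then $e=a'\,i\,b$ is a chain in $I_v$ of level at least $j$, with $s(e)=s(c')$ and $f(e)=f(c)$.

If $w(a')\ge w(a)+K$, then $e$ dominates $c$ and is heavier. If $w(a')=w(a)$ and $s(c')>s(c)$, then $e$ dominates $c$ and starts later. Both contradict the maximality of $c$. The roles of $c$ and $c'$ can be exchanged. So $w(a)$ takes at most $K$ values over all such chains, and $w(a)$ determines $s(c)$.

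By the same argument with $a\,i\,b'$, the weight $w(b)$ takes at most $K$ values and determines $f(c)$. Hence the pair $(w(a),w(b))$ determines the profile.\qed
\end{proof}

The third property lets us build maximal chains from the bottom up.

\begin{lemma}\label{lem:split}
Let $v$ have left child $x$ and right child $y$. Every maximal profile at $v$ is the profile of a chain of the form $a$, $b$ or $ab$, where $a$ is maximal at $x$ and $b$ is maximal at $y$.
\end{lemma}
\begin{proof}
Let $c$ be maximal at $v$. If $c$ lies in $I_x$ or in $I_y$, then it is maximal at that child. Otherwise $c=a_0b_0$ for chains $a_0\subseteq I_x$ and $b_0\subseteq I_y$. We use the following observation. For any chain $a\subseteq I_x$, the intervals of $a^-$ finish before the last interval of $a$ starts, and therefore before any interval of $I_y$ starts.

Let $a$ be a maximal chain at $x$ that dominates $a_0$. Suppose that $f(a)>f(a_0)$. The last interval of $a$ weighs at most $K-1$, so~\eqref{eq:dom} gives
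\[
w(a^-)\ \ge\ w(a_0)+1+K\cdot[\,s(a)<s(a_0)\,].
\]
In particular $a^-$ is nonempty and starts at $s(a)$. By the observation, $a^-b_0$ is a chain. It dominates $c$ and is heavier, a contradiction. Hence $f(a)\le f(a_0)$, and $ab_0$ is a chain that dominates $c$. So $ab_0$ has the profile of $c$.

Now let $b$ be a maximal chain at $y$ that dominates $b_0$. Suppose that $s(b)<s(b_0)$. By the observation, $a^-b$ is a chain. It starts no earlier than $ab_0$, whether or not $a^-$ is empty, and
\[
w(a^-b)\ \ge\ w(ab_0)+1+K\cdot[\,f(b)>f(b_0)\,].
\]
So it dominates $ab_0$ and is heavier, a contradiction. Hence $s(b)\ge s(b_0)$, and $ab$ is a chain that dominates $ab_0$. So $ab$ has the profile of $c$.\qed
\end{proof}

In Lemma~\ref{lem:split}, the chains $a$ and $b$ may be replaced by any chains of $I_x$ and $I_y$ with the same profiles.

The \emph{chain tree} stores a set $H_v$ of chains at every node $v$, subject to two invariants.
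\begin{itemize}
\item[(A1)] The chains in $H_v$ are maximal at $v$ and have distinct profiles.
\item[(A2)] Every maximal profile at $v$ occurs in $H_v$.
\end{itemize}
A \emph{class} of $H_v$ consists of its chains of one weight and one level. By (A1) and Lemma~\ref{lem:class}, there are at most $2K(L+1)$ nonempty classes, and each is monotonic.

The \emph{candidates} at a leaf $v$ are the single intervals of $I_v$. The candidates at a node with left child $x$ and right child $y$ are of two kinds:
\begin{itemize}
\item the chains in $H_x\cup H_y$;
\item for every class $A$ of $H_x$ and class $B$ of $H_y$, the chains $ab$ such that $a\in A$ and $b\in B$ are adjacent.
\end{itemize}

\begin{lemma}\label{lem:cand}
If $v$ is a leaf, or if (A1) and (A2) hold at its children, then every maximal profile at $v$ is the profile of a candidate at $v$.
\end{lemma}
\begin{proof}
At a leaf all intervals start together, so every chain is a single interval. At an inner node apply Lemma~\ref{lem:split}. By (A2) we may take $a\in H_x$ and $b\in H_y$. Suppose that the profile is that of $ab$, and that $a$ and $b$ are not adjacent in their classes. Then we can replace $a$ by a later member of its class, or $b$ by an earlier member of its class, and still have a chain. The new chain has the same weight and level and a strictly smaller span. This contradicts maximality.\qed
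\end{proof}

\subsection{Maintaining Chain Tree}

A candidate is represented by its profile and by pointers to the one or two stored chains that it consists of. At a leaf it points to its interval. A chain enters $H_v$ as a copy of a candidate. Each interval and each stored chain keeps a doubly linked list of the stored chains that point to it.

For a weight $k$ and a level $j$, node $v$ has a cover tree $T_v(k,j)$. Its red points are the pairs $(s(c),f(c))$ for the candidates $c$ at $v$ of weight $k$ and level $j$. Every $h\in H_v$ with $\ell(h)\ge j$ contributes the following blue points:
\begin{itemize}
\item the point $(s(h),f(h))$, if $0\le w(h)-k<K$;
\item the points $(s(h),-\infty)$ and $(+\infty,f(h))$, if $K\le w(h)-k<2K$.
\end{itemize}
Comparing this with~\eqref{eq:dom} gives the following property.
\begin{itemize}
\item[($\star$)] If $k>M_v(j)-2K$, then a red point of $T_v(k,j)$ is covered exactly when its candidate is dominated by a chain in $H_v$.
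\end{itemize}
The nonempty classes and cover trees of $v$ are indexed by balanced search trees. A further search tree holds the candidates at $v$, sorted by level and then by weight. All these structures have size $U^{O(1)}$.

\smallskip
\noindent\emph{The operations $\op{store}$ and $\op{discard}$:} These add a chain to $H_v$ and delete a chain from $H_v$. They update its class and its $O(KL)$ blue points. They also update the candidates at the parent of $v$, together with their red points. By Lemma~\ref{lem:adj}, this takes $O(1)$ changes for each class at the sibling of $v$, and one change for the chain itself. Each of the two operations therefore takes $O(W\log^2U)$ time.

\smallskip
\noindent\emph{The operation $\op{erase}$:} Given a set $D$ of intervals, we follow the lists of pointers upwards from $D$ and collect all stored chains that meet $D$. We discard these chains, and delete $D$ from $I$ and from the candidates at the leaves. Chains are discarded in no other way. In particular, the parts of a stored chain remain stored for as long as it does.

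\smallskip
\noindent\emph{The operation $\op{refill}$:} This operation restores (A2) at one node.

\begin{algorithm}[H]
\caption{$\op{refill}(v)$}
\begin{algorithmic}[1]
\For{$j=L,L-1,\dots,0$}
  \If{some candidate at $v$ has level $j$}
    \State $M\gets$ the greatest weight of a candidate at $v$ of level at least $j$
    \For{$k=M,M-1,\dots,M-2K+1$}
      \While{$T_v(k,j)$ has an uncovered red point}
        \State $c\gets$ the candidate of the first such point
        \State $\op{store}(v,c)$
      \EndWhile
    \EndFor
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent\emph{The operations $\op{insertCT}$ and $\op{removeCT}$:} An insertion merges the new interval and the lowest levels into one level. A removal changes no levels. In both algorithms a leaf counts as its own ancestor, and children are refilled before their parents.

\begin{algorithm}[H]
\caption{$\op{insertCT}(i)$}
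\begin{algorithmic}[1]
\State $j\gets$ the least $j\ge0$ such that fewer than $2^j$ intervals have level at most $j$
\State $D\gets$ the set of intervals of level at most $j$
\State $\op{erase}(D)$
\State add $D\cup\{i\}$ to $I$ and to the candidates at the leaves, with level $j$
\State $\op{refill}$ all ancestors of the leaves of $D\cup\{i\}$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{$\op{removeCT}(i)$}
\begin{algorithmic}[1]
\State $\op{erase}(\{i\})$
\State $\op{refill}$ all ancestors of the leaf $s(i)$
\end{algorithmic}
\end{algorithm}

Since $|I|<n\le2^L$ before an insertion, we always have $j\le L$.

\smallskip
\noindent\emph{The query operations:} After each update we let $J$ be a heaviest chain stored at the root, or the empty set if $I$ is empty. By (A2), $J$ is optimal. The operation $\op{value}$ reads its weight. The operation $\op{query}(i)$ follows the pointers of $J$ towards the leaf $s(i)$, and returns $\op{true}$ if they lead to $i$.

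\subsection{Correctness of the update operations}

\begin{lemma}\label{lem:refill}
Suppose that (A1) holds at $v$, and that (A1) and (A2) hold at the children of $v$, if any. Then $\op{refill}(v)$ preserves (A1) at every step and establishes (A2) at $v$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cand}, the number $M$ in line 3 equals $M_v(j)$. Hence ($\star$) applies to every pair $(j,k)$ that is processed. By Lemmas~\ref{lem:class} and~\ref{lem:cand}, the level and weight of every maximal chain form one of these pairs. The pairs are processed in decreasing lexicographic order. We show by induction that only maximal chains are stored, and that after a pair is processed, $H_v$ contains all maximal profiles of that level and weight.

Let $c$ be chosen in line 6. By ($\star$), no stored chain dominates $c$, so its profile is not yet stored. Suppose that $c$ is not maximal. Then some maximal candidate $c'$ with a different profile dominates it. If $(\ell(c'),w(c'))\ne(j,k)$, then this pair was processed earlier. So a chain with the profile of $c'$ is stored, and it dominates $c$, a contradiction. Otherwise the span of $c'$ is properly contained in that of $c$. Then the red point of $c'$ precedes that of $c$, so it is covered. Some stored chain dominates $c'$ and hence $c$, again a contradiction.

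When the \textbf{while} loop ends, every candidate of level $j$ and weight $k$ is dominated by a stored chain. If the candidate is maximal, the stored chain has the same profile. With Lemma~\ref{lem:cand}, this completes the induction.\qed
\end{proof}

\begin{lemma}\label{lem:correct}
The operations $\op{insertCT}$ and $\op{removeCT}$ preserve (A1) and (A2).
\end{lemma}
\begin{proof}
At a node that is not refilled, the intervals, their levels and the stored chains are unchanged. At the other nodes, we claim that the chains surviving $\op{erase}$ are maximal for the updated set. For a removal this holds because no new chains exist. For an insertion, a surviving chain $c$ has level greater than $j$. Any chain that dominates $c$ also has level greater than $j$. It therefore existed before the update with the same profile, and so it has the profile of $c$.

Thus (A1) holds everywhere before the first refill. Lemma~\ref{lem:refill}, applied from the leaves upwards, finishes the proof.\qed
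\end{proof}

At every moment of an update, $H_v$ satisfies (A1) for either the old or the new set of intervals. So the bounds on classes that we used for $\op{store}$ and $\op{discard}$ hold throughout.

\subsection{Complexity}

One update may store many chains. We bound their total number by counting the chains that are discarded.

\begin{lemma}\label{lem:time}
A sequence of $m$ updates takes $O(mW^3\log^4U)$ time.
\end{lemma}
\begin{proof}
We first bound the sum of $|D|+1$ over all insertions. If $j=0$, then $D$ is empty. If $j\ge1$, then $|D|+1\le2^j$, and by the choice of $j$ at least $2^{j-1}$ intervals of $D$ move to a strictly higher level. An interval moves up at most $L$ times. So the sum is $O(m\log U)$.

Next we count discarded chains. By (A1) and Lemma~\ref{lem:few}, a removal discards at most $K^2(L+1)$ chains at each of $\log U+1$ nodes. A chain discarded by an insertion has level at most $j$. So it contains an interval of $D$ whose level equals the level of the chain, and we charge the chain to that interval. By Lemma~\ref{lem:few}, each interval of $D$ is charged at most $K^2$ times at each of $\log U+1$ nodes. Altogether $O(mW^2\log^2U)$ chains are discarded.

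The same charging shows that at most $K^2(\log U+1)|I|$ chains are stored at the end, and $|I|\le m$. Every chain that was stored is either discarded later or still present. Hence there are $O(mW^2\log^2U)$ calls of $\op{store}$ and $\op{discard}$, and each takes $O(W\log^2U)$ time.

Finally, there are $O(m\log^2U)$ calls of $\op{refill}$. Apart from the iterations that store a chain, each takes $O(W\log^2U)$ time. Choosing $J$ costs no more than that.\qed
\end{proof}

Lemmas~\ref{lem:correct} and~\ref{lem:time} yield the main result.

\begin{theorem}\label{thm:CT}
For at most $n$ intervals with arbitrary real endpoints and weights in $\{1,\dots,W\}$, an optimal set can be maintained deterministically in $O(W^3\log^5n)$ amortised time per insertion or removal. The operation $\op{value}$ takes $O(1)$ time and $\op{query}$ takes $O(\log n)$ time, both in the worst case. If the endpoints are integers in $\{1,\dots,n^{O(1)}\}$, the amortised update time is $O(W^3\log^4n)$.
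\end{theorem}
\begin{proof}
If $W>n$, running the static algorithm after every update meets the bounds. Otherwise the integer case follows by taking $U=n^{O(1)}$.

For real endpoints, keep all endpoints in a sorted list, indexed by a search tree. Place starting times before finishing times of equal value. Maintain a list labelling, and give the chain tree the labels in place of the endpoints. This preserves compatibility. When labels change, remove the affected intervals and insert them again with their new labels. Each update causes $O(\log n)$ amortised updates of the chain tree.\qed
\end{proof}

\begin{proposition}[Time windows]\label{prop:window}
In the setting of Theorem~\ref{thm:CT}, the optimal weight of the intervals contained in a given window $[p,q]$ can be found in $O(W^2\log^3n)$ time.
\end{proposition}
\begin{proof}
Again assume $W\le n$. For real endpoints, first replace $p$ and $q$ by the labels of the first and last endpoints in the window. Let $v_1,\dots,v_r$ be $O(\log U)$ nodes whose leaves partition $\{p,\dots,q\}$ from left to right. We keep a set $S$ of at most $K$ partial schedules, each represented by its finishing time and weight. Initially $S$ contains the empty schedule, with finishing time $p-1$.

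At step $t$, for each $e\in S$ and each class of $H_{v_t}$, find the first chain $c$ in the class with $s(c)>f(e)$, and form $ec$ if $f(c)\le q$. Add all these schedules to $S$, and let $M$ be the greatest weight in $S$. For each weight in $(M-K,M]$ keep one schedule that finishes earliest, and delete all other schedules. After step $r$, return the greatest weight in $S$. The time is as claimed.

We show that after step $t$ some member of $S$ extends to an optimal set for the window, using only intervals of $v_{t+1},\dots,v_r$. This is clear for $t=0$. Let $e\,c_0\,g$ be optimal, where $e$ is in $S$ before step $t$, $c_0\subseteq I_{v_t}$, and $g$ uses later nodes.

Suppose that $c_0$ is nonempty, and let $c\in H_{v_t}$ dominate it. Replace $c_0$ by $c$. Drop the last interval of $e$, if any, when $s(c)<s(c_0)$, and drop the last interval of $c$ when $f(c)>f(c_0)$. As in Lemma~\ref{lem:split}, the result is a chain, and it lies in the window. By~\eqref{eq:dom} it is heavier than $e\,c_0\,g$ if either inequality holds. So neither holds. Then the chain that the algorithm finds in the class of $c$ can replace $c_0$.

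Whether or not $c_0$ is empty, before the deletions $S$ thus contains some $e'$ such that $e'g$ is optimal. If some $e''\in S$ had $w(e'')\ge w(e')+K$, then $(e'')^-g$ would be heavier. So a schedule of weight $w(e')$ that finishes no later than $e'$ is kept.\qed
\end{proof}

\section{Pivot Tree Data Structure}\label{sec:PT}

We now save a factor of $W$ when removals are announced. Endpoints are again in $\{1,\dots,U\}$, where $U\ge\max(n,W)$ is a power of two. We first treat $I$ as a stack, in which only the most recently added interval can be removed.

\subsection{Definition of Pivot Tree}

We use the tree and the sets $I_v$ of Section~\ref{sec:CT}, and give every interval level $0$. The \emph{pivot tree} stores at each node $v$ a collection $G_v$ of chains in $I_v$, subject to one invariant.
\begin{itemize}
\item[(B)] Every maximal profile at $v$ occurs in $G_v$.
\end{itemize}
Chains that are not maximal are allowed. By (B), the greatest weight $M_v$ in $G_v$ equals $M_v(0)$. We use two searches among the chains of weight $k$ in $G_v$:
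\begin{itemize}
\item $\op{before}(v,k,t)$ returns one that starts latest among those with $f(c)<t$;
\item $\op{after}(v,k,t)$ returns one that finishes earliest among those with $s(c)>t$.
\end{itemize}
Balanced search trees with subtree maxima and minima support these searches, as well as insertions and deletions, in logarithmic time.

\subsection{Maintaining Pivot Tree}

The proof of Lemma~\ref{lem:few} shows that the maximal chains through an interval $i$ are described by at most $K$ left parts and $K$ right parts. We compute these parts separately.

\smallskip
\noindent\emph{The operation $\op{push}$:} We walk from the leaf $s(i)$ to the root, keeping a set $A$ of chains that end with $i$ and a set $B$ of chains that begin with $i$. To \emph{prune} $A$, let $M$ be its greatest weight. For each weight in $(M-K,M]$ keep one chain that starts latest, and delete all other chains. We prune $B$ in the same way, keeping chains that finish earliest. Searches that find nothing are ignored.

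\begin{algorithm}[H]
\caption{$\op{push}(i)$}
\begin{algorithmic}[1]
\State add the chain $i$ at the leaf $s(i)$; \ $A\gets\{i\}$; \ $B\gets\{i\}$
\For{each proper ancestor $v$ of this leaf, from the bottom up}
  \State $u\gets$ the child of $v$ with $i\notin I_u$
  \If{$I_u\ne\emptyset$ and $u$ is the left child}
    \State $A\gets A\cup\{\op{before}(u,k,s(a))\,a : a\in A,\ M_u-2K<k\le M_u\}$
  \ElsIf{$I_u\ne\emptyset$}
    \State $B\gets B\cup\{b\,\op{after}(u,k,f(b)) : b\in B,\ M_u-2K<k\le M_u\}$
  \EndIf
  \State prune $A$ and $B$
  \State add $a\cup b$ to $G_v$ for all $a\in A$ and $b\in B$
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent\emph{The operation $\op{pop}$:} We delete the top interval and the chains added by its push. This restores the earlier collections $G_v$.

Chains are again represented by pointers to their parts. A push makes $O(W^2)$ searches and insertions at each node. So both operations take $O(W^2\log^2U)$ time in the worst case.

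\smallskip
\noindent\emph{The query operations:} We let $J$ be a heaviest chain at the root. A stored chain consists of one interval and at most $\log U$ chains stored at deeper nodes with disjoint subtrees. At most one of these subtrees contains the leaf of a queried interval. Descending into it repeatedly answers $\op{query}$ in $O(\log^2U)$ time.

\subsection{Correctness of the update operations}

\begin{lemma}\label{lem:push}
The operation $\op{push}(i)$ preserves (B).
\end{lemma}
\begin{proof}
Call a profile \emph{new} at $v$ if it is maximal at $v$ after the push, and every chain in $I_v$ with this profile contains $i$. Any other maximal profile was maximal before the push, so it already occurs in $G_v$. We prove by induction that, once $v$ is processed, every new profile at $v$ is the profile of some $a\cup b$ with $a\in A$ and $b\in B$. This is clear at the leaf.

Let $v$ have children $x$ and $y$, and suppose that $i\in I_y$, where $y$ is the right child. The other case is symmetric. By Lemma~\ref{lem:split}, a new profile at $v$ is that of $e$ or of $ce$, where $e$ is maximal at $y$ and $c\in G_x$ is maximal at $x$. The profile of $e$ is new at $y$, since otherwise we could avoid $i$. By induction we may take $e=a\cup b$, with $a\in A$ and $b\in B$.

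In the case $ce$, Lemma~\ref{lem:class} shows that line 5 calls $\op{before}(x,w(c),s(a))$. This returns a chain of weight $w(c)$ that starts no earlier than $c$. So in both cases, before pruning, $A$ contains a chain $a'$ such that $a'\cup b$ dominates the given profile, and hence has it.

No $a''\in A$ has $w(a'')\ge w(a')+K$, since $a''\cup b$ would then dominate $a'\cup b$ and be heavier. So pruning keeps a chain of weight $w(a')$ that starts no earlier than $a'$. Its union with $b$ has the given profile. The set $B$ was already pruned, so it still contains $b$.\qed
\end{proof}

The next lemma is a standard use of announced removals, in the style of~\cite{ds}.

\begin{lemma}\label{lem:stack}
A sequence of $m$ updates with announced removals can be carried out by $O(m\log n)$ pushes and pops.
\end{lemma}
\begin{proof}
Round $t$ performs update $t$ by a push or a pop, and then reorders the stack as follows. Let $2^j$ be the largest power of two dividing $t$. Pop the top $3\cdot2^j$ intervals, or all of them if there are fewer. Push them back sorted by removal index, with the earliest on top. At most $m/2^j$ rounds have a given $j$, and each moves at most $\min(3\cdot2^j,n)$ intervals. The total is $O(m\log n)$.

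We claim that after round $t$, for every $2^r$ dividing $t$, the present intervals with removal index at most $t+2^r$ are among the top $2^r$. The case $r=0$ shows that every removal is a pop. The claim is trivial for $t=0$.

For $t>0$, put $t'=t-2^j$, which is divisible by $2^{j+1}$. Call an interval \emph{urgent} if its removal index lies in $(t',t'+2^{j+1}]$. There are at most $2^{j+1}$ urgent intervals. After round $t'$, those present are among the top $2^{j+1}$. An urgent interval is also among the top $2^{j+1}$ just after any later reordering that includes it, and just after its insertion. Otherwise it sinks by at most one place per update. So all present urgent intervals are among the top $3\cdot2^j$ when round $t$ reorders the stack. They end up on top in order of removal. Since $t'+2^{j+1}=t+2^j$, the claim follows.\qed
\end{proof}

Lemmas~\ref{lem:push} and~\ref{lem:stack} give the following theorem. As before, the case $W>n$ is handled by the static algorithm.

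\begin{theorem}\label{thm:PT}
Consider at most $n$ intervals with endpoints in $\{1,\dots,n^{O(1)}\}$ and weights in $\{1,\dots,W\}$. If removals are announced, an optimal set can be maintained deterministically in $O(W^2\log^3n)$ amortised time per update. The operation $\op{value}$ takes $O(1)$ time and $\op{query}$ takes $O(\log^2n)$ time.
\end{theorem}

\section{Lower Bounds}\label{sec:lower}

We use two standard assumptions. In the \emph{OuMv problem} we are given an $N\times N$ Boolean matrix $Q$, and then $N$ pairs of Boolean vectors $(u,v)$. We must output $u^{T}Qv$ before the next pair arrives. The OMv conjecture implies that this cannot be done in total time $O(N^{3-\varepsilon})$ for any $\varepsilon>0$~\cite{omv}. The \emph{combinatorial 4-clique hypothesis} states that no combinatorial algorithm detects a 4-clique in an $N$-vertex graph in time $O(N^{4-\varepsilon})$ for any $\varepsilon>0$; see~\cite{jx}. As usual, ``combinatorial'' is an informal term that excludes fast matrix multiplication. Both of our algorithms are combinatorial.

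Both problems are known to reduce to dynamic reachability~\cite{omv,jx}. The next lemma turns reachability into scheduling with small weights. We then repeat the two reductions in order to track their parameters.

\begin{lemma}\label{lem:reach}
Consider a directed graph on $\{1,\dots,r\}$ in which every edge $(x,y)$ has $x<y$. Represent each edge $(x,y)$ by the interval $(2x+1,2y)$ of weight $y-x$. The optimal weight is $r-1$ if and only if there is a path from $1$ to $r$.
\end{lemma}
\begin{proof}
Edges $(x_1,y_1),\dots,(x_k,y_k)$ form a chain in this order exactly when $y_t\le x_{t+1}$ for all $t<k$. The weight of the chain is then at most $y_k-x_1\le r-1$. It equals $r-1$ exactly when $x_1=1$, $y_k=r$ and $y_t=x_{t+1}$ for all $t<k$.\qed
\end{proof}

\begin{theorem}\label{thm:lower}
Suppose that, in the setting of Theorem~\ref{thm:PT}, an algorithm performs updates and $\op{value}$ in amortised time $T(n,W)$. Then for all $n\ge16N^2$ and $W\ge16N$, both OuMv and 4-clique detection of size $N$ can be solved in time $O(N^2\,T(n,W))$. Consequently, for all fixed $\varepsilon,\delta>0$:
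\begin{itemize}
\item[(1)] under the OMv conjecture, $T(n,W)\le W^{1-\varepsilon}n^{o(1)}$ is impossible, and so is $T(n,n^\delta)\le n^{o(1)}$;
\item[(2)] under the combinatorial 4-clique hypothesis, $T(n,W)\le W^{2-\varepsilon}n^{o(1)}$ is impossible for a combinatorial algorithm.
\end{itemize}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:reach}, one call of $\op{value}$ tests whether the first vertex of a graph reaches the last.

For OuMv, the vertices are, in order, a source, the $N$ rows, the $N$ columns and a sink. Insert a permanent edge for each nonzero entry of $Q$. Given $(u,v)$, insert edges from the source to the rows in $u$, and from the columns in $v$ to the sink. The sink is reachable exactly when $u^TQv=1$. After the test, remove these edges.

For 4-clique detection, the vertices are, in order, a source, six copies of the vertex set of the input graph, and a sink. Write $x_t$ for the $t$-th copy of $x$. For every ordered pair $(x,y)$ of neighbours, insert the permanent edges $(x_1,y_2)$, $(x_3,y_4)$ and $(x_5,y_6)$. Then process each vertex $a$ as follows. Insert $(x_2,x_3)$ and $(x_4,x_5)$ for every neighbour $x$ of $a$. For each neighbour $b$ of $a$ in turn, join the source to $b_1$ and $b_6$ to the sink, test reachability, and remove these two edges. Finally remove the edges inserted for $a$. A path from the source to the sink passes through $b_1,x_2,x_3,y_4,y_5,b_6$ for some $x$ and $y$. It exists exactly when $a,b,x,y$ form a 4-clique.

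Each reduction makes $O(N^2)$ operations. At most $16N^2$ intervals are present at a time, and all weights and endpoints are at most $16N$. The index of each removal is known at the time of the insertion. This proves the first statement. The consequences follow by taking $n=16N^2$ and $W=16N$, except for the second part of (1). There we take $n$ to be a sufficiently large fixed power of $N$.\qed
\end{proof}

\noindent\emph{Conclusion.} On a single machine, exact dynamic scheduling takes time polynomial in the largest weight and polylogarithmic in the number of intervals. Three questions remain. Can the bound $W^2\log^{O(1)}n$ be reached without announced removals? Can the update time of Theorem~\ref{thm:CT} be made worst-case? Does a similar bound hold for weighted intervals on two or more machines?

\end{document}
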